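# Optimistically Universal Online Learnability Is Not a Combinatorial Property of the Concept Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept class is optimistically universally online learnable if a single rule is consistent under every instance process for which some rule is. For classes with no infinite VCL tree, Hanneke and Wang (2024) characterized this property by Littlestone trees. We prove that for general classes no combinatorial characterization exists. There is one set system, with two Polish topologies that make it Borel, which is optimistically learnable under the first topology and not under the second. This holds for both standard notions of realizability.

In the model of Hanneke and Wang, we then determine which Boolean closure properties restore a combinatorial characterization. Closure under both union and intersection is necessary and sufficient, and for such classes there are exactly three obstructions. When targets must belong to the class, the third obstruction becomes that of the Glimm–Effros dichotomy. In particular, the classifiers invariant under a Borel equivalence relation are optimistically learnable if and only if the relation is smooth.

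## 1 Introduction

The central theorems on binary classification share one form: a class is learnable exactly when it avoids a combinatorial pattern. The pattern is a large shattered set in PAC learning (Vapnik and Chervonenkis, 1971), a deep mistake tree in online learning (Littlestone, 1988), and an infinite tree in universal learning (Bousquet et al., 2021). This paper asks whether online learning under general stochastic processes obeys a theorem of the same form. In round $t$ of this model, the learner sees an instance $X_t$, predicts its label, and is then told the true label. The learner is consistent if its fraction of mistakes tends to zero almost surely.

For a rich class $\mathcal H$, some processes defeat every rule. Hanneke (2021) therefore proposed assuming only that *some* rule, possibly designed for the process at hand, is consistent for all targets. A rule that succeeds under this assumption alone is called *optimistically universal*. Blanchard (2022) proved that the class of all measurable functions has such a rule.

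Hanneke and Wang (2024) asked which other classes have one. If $\mathcal H$ has no infinite VCL tree, their answer is combinatorial: a rule exists exactly when $\mathcal H$ has no infinite Littlestone tree. For all remaining classes, their criterion is the existence of a countable family of experts that serves every learnable process. This criterion is close to the definition, and it names no pattern to look for in $\mathcal H$. We address three questions.

- Is there a combinatorial characterization that covers all concept classes?
- For which kinds of classes is there one, and which patterns does it forbid?
- When combinatorics is not enough, what decides learnability?

The answer to the first question is no. The same instances and the same concepts can be optimistically learnable under one standard Borel structure and not under another. This excludes every criterion that depends only on the set system, whether it uses dimensions, infinite trees, ordinal ranks or games. The proof uses no axioms beyond ZFC.

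For the second question, we classify the classes that are closed under union and intersection, on arbitrary Polish spaces. We also show that no weaker Boolean closure property admits a combinatorial classification. For the third, we give a complete answer for monotone classifiers and for classifiers with a symmetry. A symmetry is harmless exactly when its orbits can be told apart by a Borel real-valued feature.

Section 2 states the results and Section 3 illustrates them. Section 4 answers the first question, Section 5 treats the other two, and Section 6 covers the agnostic case.

### 1.1 More Related Work

For unrestricted targets, Hanneke (2021) introduced the condition $\mathcal C_2$ on processes and proved it necessary for learning. Blanchard (2022) proved it sufficient. Blanchard, Hanneke and Jaillet (2023) showed that the visit frequencies of a $\mathcal C_2$ process form a continuous submeasure once repetitions are removed. Lemma 11 adapts Hanneke's necessity argument. Lemma 20 adapts the submeasure argument, together with Hanneke's use of a countable dense family of sets.

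For restricted classes, the closest work is Hanneke and Wang (2024). Their threshold example is the first of our three obstructions. Their multiclass sequel (2026) treats the case in which all processes are learnable. Blanchard and Kpotufe (2025) and Blanchard, Shetty and Rakhlin (2026) study optimistic learners with uniform guarantees over families of distributions. Dudley et al. (1994) used product measures to separate learning with a known distribution from learning with an unknown one, and Lemma 16 is in that spirit.

Ben-David et al. (2019) and Lechner and Ben-David (2024) rule out characterizations of a restricted form for other learning problems. In those problems learnability is still preserved by renaming the instances. Here even that invariance fails.

The gap between abstract and measurable combinatorics is well known in descriptive set theory. The free group in Section 4.2 follows the construction of acyclic graphs with no countable Borel coloring by Kechris, Solecki and Todorcevic (1999). Unusual Borel presentations of algebraic structures, as in Lemma 12, are surveyed by Montalbán and Nies (2013). Lemma 18 is a relative of the structure theory of orders with no dense chain and no infinite antichain (Abraham and Bonnet, 1999), but it allows uncountable antichains.

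## 2 Preliminaries and Main Results

**Model Setting.** The instance space $\mathcal X$ is Polish, labels lie in $\{0,1\}$, and $\mathbb X=(X_t)_{t\ge1}$ is an arbitrary stochastic process. We identify sets with their indicators. A rule $\mathcal A$ computes a prediction $\hat Y_t$ measurably from $(X_{<t},Y_{<t},X_t)$. Its long-run loss is
$$L(\mathcal A)=\limsup_{n\to\infty}\frac1n\sum_{t\le n}\mathbb I[\hat Y_t\ne Y_t].$$
It is *consistent* for $f$ under $\mathbb X$ if $L(\mathcal A)=0$ almost surely when $Y_t=f(X_t)$. The rules we construct are deterministic and Borel. Our lower bounds also apply to randomized and universally measurable rules.

Hanneke and Wang describe two notions of realizability and adopt the first of the following.

**Definition 1.** In the *prefix model*, a *target* for $\mathbb X$ is a Borel function $f$ such that, almost surely, every sample $(X_t,f(X_t))_{t\le n}$ is realized by a concept in $\mathcal H$. In the *strict model*, a target is a member of $\mathcal H$.

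**Definition 2.** A process is *learnable* if some rule is consistent under it for every target. The class is *optimistically universally online learnable*, or *optimistically learnable* for short, if one rule is consistent under every learnable process for every target.

**Definition 3.** A class is *Borel* if its concepts are Borel and its realizable samples of each length form a Borel set. Two classes are *isomorphic* if a bijection between their instance spaces carries one onto the other.

Any combinatorial criterion gives the same answer on isomorphic classes. Our first theorem shows that optimistic learnability does not.

**Theorem 4.** In each of the two models, there are a set $\mathcal X$, a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and two Polish topologies on $\mathcal X$ such that:

1. $\mathcal H$ is Borel under both topologies;
2. $\mathcal H$ is optimistically learnable under one and not under the other.

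In the prefix model, $\mathcal H$ can be chosen to contain the constants and to be closed under any one of $\wedge$, $\vee$ and $\oplus$.

Under both topologies, these classes also have a jointly Borel parametrization, which is the measurability assumption of Bousquet et al. (2021).

The positive results are stated in terms of a quasi-order $\preceq$, that is, a reflexive and transitive relation. Write $x\equiv x'$ if $x\preceq x'\preceq x$. Write $x\prec x'$ if $x\preceq x'$ and $x\not\equiv x'$. A *chain* is a set linearly ordered by $\prec$. Two sets are *incomparable* if no point of either is $\preceq$ a point of the other. A function $h$ is *monotone* if $x\preceq x'$ implies $h(x)\le h(x')$.

**Definition 5.** A *dense chain* is a chain isomorphic to $\mathbb Q$. A *harp* is a sequence $C_1,C_2,\dots$ of pairwise incomparable chains with $|C_k|=k$.

A *lattice class* is a class that contains the constants and is closed under $\wedge$ and $\vee$. Its quasi-order is defined by $x\preceq x'$ if $h(x)\le h(x')$ for all $h\in\mathcal H$.

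**Theorem 6.** In the prefix model, a Borel lattice class is optimistically learnable if and only if its quasi-order has

1. no dense chain,
2. no harp, and
3. at most countably many infinite $\equiv$-classes.

Theorems 4 and 6 together locate the boundary of the combinatorial approach.

**Corollary 7.** Let $\mathcal O$ be a set of Boolean operations containing both constants. In the prefix model, optimistic learnability is preserved by isomorphisms between Borel classes closed under $\mathcal O$ if and only if $\mathcal O$ generates both $\wedge$ and $\vee$.

*Proof.* If it generates both, apply Theorem 6. Otherwise, by the classification of Post (1941), the operations in $\mathcal O$ are all conjunctions, all disjunctions, or all sums modulo 2 of variables and constants. Theorem 4 then gives a counterexample. ∎

An equivalence relation $\equiv$ is *smooth* if there is a Borel map $\phi:\mathcal X\to[0,1]$ with $x\equiv x'\iff\phi(x)=\phi(x')$.

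**Theorem 8.** Let $\mathcal H$ consist of all Borel monotone functions of a Borel quasi-order. In the strict model, $\mathcal H$ is optimistically learnable if and only if there is no dense chain, there is no harp, and $\equiv$ is smooth.

In the positive cases we also identify the learnable processes. A set is *invariant* if it is a union of $\equiv$-classes. The *height* of a set is the supremum of the sizes of its chains. A *layer* is an invariant Borel set of height at most one.

**Condition 1.** Whenever $A_1,A_2,\dots$ are disjoint invariant Borel subsets of one layer,
$$|\{k: X_{\le n}\cap A_k\neq\emptyset\}|=o(n)\quad\text{almost surely.}$$

When $\preceq$ is equality, this is Hanneke's condition $\mathcal C_2$.

**Theorem 9.** For the optimistically learnable classes in Theorems 6 and 8, a process is learnable if and only if it satisfies Condition 1.

We use the following facts about standard Borel spaces. Theorem numbers refer to Kechris (1995).

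- **Separation** (14.7). Disjoint analytic sets are separated by a Borel set.
- **Lusin–Novikov** (18.10). A Borel subset of a product with countable sections has a Borel projection. In particular, Borel injections have Borel images, and maps with Borel graphs are Borel.
- **Measure isomorphism** (17.41). Any two nonatomic probability measures are related by a measure-preserving Borel bijection.
- **Kunen–Martin** (31.1). A well-founded Borel relation has countable rank.
- **Silver (1980).** If a Borel equivalence relation has uncountably many classes, some Borel map on $\{0,1\}^{\mathbb N}$ sends distinct points to inequivalent points.
- **Glimm–Effros dichotomy** (Harrington, Kechris and Louveau, 1990). Let $E_0$ be eventual equality on $\{0,1\}^{\mathbb N}$. If a Borel equivalence relation $\equiv$ is not smooth, there is a Borel injection $\psi$ with $a\,E_0\,a'\iff\psi(a)\equiv\psi(a')$.

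## 3 Examples

The first example shows how the three obstructions are used.

**Example 1.** Equality has none of them, so we recover Blanchard's theorem for binary labels. Thresholds on $\mathbb R$ have a dense chain. Coordinatewise monotone functions on $\mathbb Z^2$ have no dense chain, but they have a harp along the antidiagonal, so they are not optimistically learnable either.

Now order $\mathbb N\times[0,1]$ by $(i,r)\prec(j,s)$ when $i<j$, with distinct points of a level incomparable. Its Borel monotone functions are optimistically learnable. A process is learnable exactly when it satisfies $\mathcal C_2$ within each level.

The second example concerns symmetries.

**Example 2.** Apply Theorem 8 to an equivalence relation, which has no chain of size two. In the strict model, its invariant classifiers are optimistically learnable exactly when it is smooth. The answer is therefore positive for continuous actions of compact metrizable groups, such as rotations of $\mathbb R^d$. It is negative for the shift on $\{0,1\}^{\mathbb Z}$ and for an irrational rotation of the circle, since an ergodic measure with null orbits rules out smoothness. These failures cannot be detected on any countable set of instances.

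The last example separates the two models.

**Example 3.** Consider the Borel functions on $[0,1]^2$ that ignore the second coordinate. Here $\equiv$ is smooth and has uncountably many infinite classes. The class is optimistically learnable in the strict model and not in the prefix model. Thus, in the prefix model, one irrelevant feature can destroy optimistic learnability.

## 4 No Combinatorial Condition Decides Optimistic Learnability

This section proves Theorem 4. We begin with two tools. The first is the usual bound for weighted majority with initial weights $1/(i(i+1))$.

**Lemma 10** (Littlestone and Warmuth, 1994). For any rules $e_1,e_2,\dots$, called *experts*, there is a rule $\mathcal A$ with $L(\mathcal A)\le3\inf_iL(e_i)$ on every labeled sequence.

**Lemma 11.** Let $A_1,A_2,\dots$ be disjoint Borel sets. Let $u_0,u_1,\dots$ be binary Borel functions, only finitely many of which are nonzero at each point. For $\sigma\in\{0,1\}^{\mathbb N}$ put $f_\sigma=u_0\oplus\bigoplus_{k\ge1}\sigma_ku_k$, and suppose that $f_\sigma=\sigma_k$ on $A_k$ for all $\sigma$ and $k$. If one rule is consistent under $\mathbb X$ for every $f_\sigma$, then almost surely $X_{\le n}$ meets $o(n)$ of the sets $A_k$.

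The proof, in Appendix A.1, draws $\sigma$ at random.

Our lower bounds all end with the same *averaging argument*. Suppose that the process and target depend on a random parameter, and that the probability of a mistake in round $t$ has limit inferior at least $1/2$. Fatou's lemma gives $\mathbb E L(\mathcal A)\ge1/2$. Hence the rule is inconsistent for a set of parameters of positive probability.

### 4.1 The Strict Model

Let $\mathcal X=\mathbb C\times\mathbb C^{\mathbb N}$. A sequence $p=(p_1,p_2,\dots)$ of complex polynomials defines the curve
$$\mathrm{Gr}(p)=\{(a,p_1(a),p_2(a),\dots):a\in\mathbb C\}.$$
Let $\mathcal H$ consist of all these curves and all countable sets. This class is Borel, with a jointly Borel parametrization, under any Polish topology on $\mathbb C$ that makes the field operations Borel. We compare the usual topology with the following one, constructed in Appendix A.2.

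**Lemma 12.** There is a Polish topology on $\mathbb C$ under which addition and multiplication are Borel and some transcendence basis $T$ over $\mathbb Q$ is Borel.

Under this topology, one generic positive example narrows the target curve down to a finite list.

**Lemma 13.** Under the topology of Lemma 12, $\mathcal H$ is optimistically learnable in the strict model.

*Proof.* Let $\operatorname{supp}(a)$ be the least finite subset of $T$ over which $a$ is algebraic. This map has a Borel graph, so it is Borel. For $r\in T$, let $\mathbb C_r=\{c:r\notin\operatorname{supp}(c)\}$, an algebraically closed subfield. If $r\in\operatorname{supp}(a)$, then $a$ is transcendental over $\mathbb C_r$. A polynomial over $\mathbb C_r$ is then determined by its value at $a$.

Define an expert $e_{s,i}$ as follows. Write $X_s=(a,b_1,b_2,\dots)$, and let $r$ be the $i$th element of $\operatorname{supp}(a)$ in a fixed Borel linear order. After round $s$, the expert predicts 1 on $(a',b'_1,b'_2,\dots)$ exactly when
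$$\forall k\ \ \exists q\in\mathbb C_r[z]:\quad q(a)=b_k\ \text{ and }\ q(a')=b'_k .$$
Up to round $s$, or if $r$ does not exist, it predicts 0. The polynomial $q$ is unique when it exists, so the expert is Borel by Lusin–Novikov. Add the *memorizing* expert, which predicts 1 only on points already seen with label 1. Combine all these experts by Lemma 10.

Let $\mathbb X$ be learnable, and let $D$ be any fixed countable set. All subsets of $D$ are targets. By Lemma 11, $X_{\le n}$ almost surely contains $o(n)$ distinct points of $D$. So the memorizing expert has loss zero on almost every path whose positive examples all lie in $D$. This handles countable targets.

For a target $\mathrm{Gr}(p)$, let $T_0$ be the countable union of the supports of all coefficients of $p$. Let $D$ be the countable set of points of the curve whose first coordinate has support in $T_0$. If all positive examples lie in $D$, memorization succeeds almost surely. Otherwise some positive example $X_s=(a,b_1,\dots)$ has an $r\in\operatorname{supp}(a)\setminus T_0$. Every $p_k$ then lies in $\mathbb C_r[z]$, so the corresponding expert makes no mistakes after round $s$. ∎

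**Lemma 14.** Under the usual topology, $\mathcal H$ is not optimistically learnable in the strict model.

*Proof.* Draw the following independently:

- polynomials $p_k$ of degree at most $k$, with i.i.d. standard real Gaussian coefficients;
- a copy $(p_{t,k})_k$ of $(p_k)_k$ for every $t$;
- uniform points $a_t\in[0,1]$ and fair bits $y_t$.

In the coefficient space of $p_k$, let $\Pi_{t,k}$ be the orthogonal projection onto the polynomials that vanish on $\{a_s:s<t,\ y_s=1\}$. Put $X_t=(a_t,q_{t,1}(a_t),q_{t,2}(a_t),\dots)$, where
$$q_{t,k}=\begin{cases}p_k,&y_t=1,\\ (I-\Pi_{t,k})p_k+\Pi_{t,k}\,p_{t,k},&y_t=0.\end{cases}$$

Fix $p$ and $y$. The resulting process almost surely misses any given countable set. When $y_t=1$, the point $X_t$ lies on $\mathrm{Gr}(p)$. It almost surely misses any other given curve, since two distinct curves have finite intersection.

When $y_t=0$, almost surely some polynomial in the range of $\Pi_{t,t}$ is nonzero at $a_t$. Given all the $a_s$, the value $q_{t,t}(a_t)$ is therefore a nondegenerate Gaussian, and $X_t$ almost surely misses any given curve. Thus $\mathrm{Gr}(p)$ produces the labels $y$, and every other concept produces only zeros. The process is learnable with two experts.

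Now let $p$ and $y$ be random, and condition on all the $a_s$ and on $y_{<t}$. The ranges of $\Pi_{s,k}$ decrease with $s$. Hence $X_{<t}$ is a function of $((I-\Pi_{t,k})p_k)_k$ and of the copies with index $s<t$. The sequences $(\Pi_{t,k}p_k)_k$ and $(\Pi_{t,k}p_{t,k})_k$ have the same law, and both are independent of those variables. So $y_t$ is independent of $(X_{\le t},y_{<t})$. Every rule errs with probability $1/2$ in each round, and the averaging argument applies. ∎

### 4.2 The Prefix Model

Let $\Gamma$ be the free group on generators $a_1,b_1,a_2,b_2,\dots$. For each $\gamma\ne1$, choose a homomorphism to a finite group that does not kill $\gamma$ but kills all but finitely many generators. This is possible because finitely generated free groups are residually finite. The product of these maps embeds $\Gamma$ in a compact metrizable group $K$, with $a_n,b_n\to1$.

Take $\mathcal X=K$. The group $\Gamma$ acts freely by left multiplication, with continuum many orbits. Call each set $\{x,a_nx,b_nx\}$ a *triangle*, and define three classes.

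- $\mathcal H_\wedge$ consists of the constant 1 and the finite sets with at most one point in each triangle.
- $\mathcal H_\vee$ consists of the complements of members of $\mathcal H_\wedge$.
- $\mathcal H_\oplus$ consists of the sets that meet finitely many orbits and have an even number of points in each triangle, together with their complements.

Each class contains the constants and is closed under the indicated operation. By symmetry we need only treat $\mathcal H_\wedge$ and $\mathcal H_\oplus$.

One topology is that of $K$. For the other, choose a point in each orbit and use these points to identify $\mathcal X$ with $\Gamma\times[0,1]$, where $\Gamma$ is discrete. The action is continuous under both topologies. Realizability of a sample depends only on its labels and on which relations $x_i=\gamma x_j$ hold, so the classes are Borel under both. They have jointly Borel parametrizations by finite lists of base points and labelings of $\Gamma$.

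**Lemma 15.** On $\Gamma\times[0,1]$, these classes are optimistically learnable in the prefix model.

*Proof.* The Cayley graph of $\Gamma$ is a tree, and the triangles partition its edges into adjacent pairs. So the incidence graph of points and triangles of $\Gamma$ is a tree. Root it at the identity. Each triangle has one parent and two children, and each point other than the root is a child in exactly one triangle. Working down from the root, split $\Gamma$ into sets $\Gamma_1,\Gamma_2,\Gamma_3$, each meeting every triangle exactly once.

Every labeling of $\Gamma_i$ extends to a labeling of $\Gamma$ that satisfies the triangle constraints. Moreover, each value of the extension is a fixed finite sum modulo 2 of the given values. For $\mathcal H_\wedge$, extend by zero. For $\mathcal H_\oplus$, label the root 0 unless its label is prescribed, and work downward. At most one child of each triangle has a prescribed label. If neither does, label the first child 0. Parity then determines the remaining child.

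Let $A_k$ be disjoint Borel subsets of $\Gamma_i\times[0,1]$. Let $u_k$ be the extension of the indicator of $A_k$, orbit by orbit, and let $u_0=0$. Every finite sample of every $f_\sigma$ in Lemma 11 is realizable. A learnable process therefore visits $o(n)$ of the $A_k$. Summing over $i$ shows that every learnable process satisfies $\mathcal C_2$. Blanchard (2022) gives one rule that is consistent for all Borel functions under all $\mathcal C_2$ processes. ∎

For the compact topology, we hide a singular measure among absolutely continuous ones.

**Lemma 16.** Let $\lambda$ be the fair-coin measure on $\{0,1\}^{\mathbb N}$. For every rule there are a nonatomic probability measure $\mu$, a Borel set $S$, bits $y_t$, and independent random points $X_t$ such that:

1. $\mu(S)=1$ and $\lambda(S)=0$;
2. every $E_0$-invariant Borel set has $\mu$-measure 0 or 1;
3. $X_t$ has law $\mu$ if $y_t=1$, and a law absolutely continuous with respect to $\lambda$ if $y_t=0$;
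4. the rule is not consistent on $(X_t,y_t)_{t\ge1}$.

*Proof sketch.* Split the coordinates into blocks, and let $\mu$ draw each block from a small random codebook. In round $t$, a negative example uses the codebooks in the first $t-1$ blocks and is uniform afterwards. The learner has seen too little of the later codebooks to notice. Appendix A.3 gives the proof.

**Lemma 17.** On the compact group $K$, these classes are not optimistically learnable in the prefix model.

*Proof.* Let $\lambda$ be Haar measure. Fix a rule, and transport Lemma 16 to $(K,\lambda)$ by the measure isomorphism theorem. Define a process by tossing one fair coin to choose between two runs.

- The *main run* is the sequence $(X_t)$ from Lemma 16.
- The *test run* draws $Z_1,Z_2,\dots$ independently from $\lambda$ and lists all points $\gamma Z_i$ in a fixed order.

The set $S$ is a target. On the test run its labels are almost surely all zero. On the main run the points almost surely lie in distinct orbits, since they are independent and have nonatomic laws. Any finite set of such points is shattered, by the extension in Lemma 15. The labels on the main run are almost surely $y_t$, so the rule is inconsistent for $S$.

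It remains to show that the process is learnable. We claim that every target $g$ is constant $\lambda$-almost everywhere. Translation is continuous in $L^1(\lambda)$, so $g(a_nZ_i)$ and $g(b_nZ_i)$ converge in probability to $g(Z_i)$.

For $\mathcal H_\wedge$, suppose $g$ is not almost everywhere 1. The test run then almost surely contains a zero label, so realizability forces $g(Z_1)g(a_nZ_1)=0$ for all $n$. Hence $g(Z_1)=0$ almost surely. For $\mathcal H_\oplus$, the parity $g(Z_i)\oplus g(a_nZ_i)\oplus g(b_nZ_i)$ is almost surely the same for all $i$ and $n$. Hence $g(Z_1)=g(Z_2)$ almost surely. This proves the claim.

For each bit $c$ and each set $F$ in a countable algebra generating the Borel sets, take the expert that predicts $c$ when $y_t=0$ and $\mathbb I[X_t\in F]$ when $y_t=1$. On the test run, one of the constant experts is perfect. On the main run, with the correct $c$, the loss is at most $\mu(F\triangle g)$ by the law of large numbers. The infimum over $F$ is zero, so Lemma 10 gives a rule consistent for every target. ∎

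Lemmas 13, 14, 15 and 17 prove Theorem 4.

## 5 Sufficient and Necessary Conditions for Lattice Classes

We prove Theorems 6, 8 and 9 together. Write ${\uparrow}P=\{x:\exists p\in P,\ p\preceq x\}$, and define ${\downarrow}N$ dually.

For a lattice class, a finite sample is realizable exactly when it is monotone. Indeed, for each positive point $p$ and negative point $q$ of a monotone sample, choose $h_{p,q}\in\mathcal H$ with $h_{p,q}(p)=1$ and $h_{p,q}(q)=0$. Then $\bigvee_p\bigwedge_qh_{p,q}$ realizes the sample.

So in the settings of both Theorem 6 and Theorem 8, the quasi-order is Borel and every Borel monotone function is a target. Moreover, every target is monotone along almost every sample path.

### 5.1 Orders with No Dense Chain and No Harp

A *countable sample* is a pair $S=(P,N)$ of countable subsets of $\mathcal X$. A function *extends* $S$ if it is 1 on $P$ and 0 on $N$. The points whose labels $S$ does not force form the invariant Borel set
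$$\Delta(S)=\mathcal X\setminus({\uparrow}P\cup{\downarrow}N).$$

**Lemma 18.** Suppose a Borel quasi-order has no dense chain and no harp. Then there are countable samples $S_1,S_2,\dots$ such that each $\Delta(S_j)$ has finite height, and every monotone function, measurable or not, extends some $S_j$.

*Proof sketch.* Finite attempts to build a dense chain or a harp form well-founded trees, whose ranks are countable by Kunen–Martin. Take a set of least rank on which the conclusion fails. Countable ranks are attained on countable subsets. This yields a countable set that dominates all of the counterexample except a part of finite height, and splitting on its labels gives a contradiction. Appendix A.4 gives the proof.

**Lemma 19.** For any Borel quasi-order:

(a) If $P$ and $N$ are analytic and ${\uparrow}P\cap N=\emptyset$, some Borel monotone function is 1 on $P$ and 0 on $N$.

(b) For each layer $A$ there is a Borel set $U$, disjoint from $A$, such that $U\cup A'$ is monotone for every invariant $A'\subseteq A$.

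(c) Every invariant Borel set of finite height is a finite union of layers.

(d) If there is no dense chain and no harp, $\mathcal X$ is a countable union of layers.

The proof is in Appendix A.5.

### 5.2 An Optimistically Universal Learning Rule

Call round $t$ *fresh* if $X_t\not\equiv X_s$ for all $s<t$, and put
$$\hat d(F)=\limsup_{n\to\infty}\frac1n\,|\{t\le n:\ t\text{ is fresh and }X_t\in F\}|.$$

**Lemma 20.** Assume the third condition of Theorem 6 or of Theorem 8, in the corresponding model. There is a countable family $\mathcal F$ of Borel sets with the following property. For every process satisfying Condition 1, every target $f$, and every invariant Borel set $B$ of finite height,
$$\inf_{F\in\mathcal F}\hat d\big(B\cap(F\triangle f)\big)=0\quad\text{almost surely.}$$

The proof is in Appendix A.6. Let $S_j=(P_j,N_j)$ be the samples from Lemma 18. Our rule combines the following experts by Lemma 10.

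> **Algorithm 1: Expert $(j,F)$, for $j\in\mathbb N$ and $F\in\mathcal F$.** In round $t$, use the first case that applies.
> 1. If $X_t\equiv X_s$ for some $s<t$, predict $Y_s$ for the least such $s$.
> 2. If $X_t\in{\uparrow}P_j$, predict 1.
> 3. If $X_t\in{\downarrow}N_j$, predict 0.
> 4. Predict $\mathbb I[X_t\in F]$.

**Lemma 21.** Assume the three conditions of Theorem 6 or of Theorem 8. Every learnable process satisfies Condition 1. Under Condition 1, the rule above is consistent for every target.

*Proof.* For the first claim, apply Lemma 11 with $u_k=A_k$ and with $u_0=U$ from Lemma 19(b). Every $f_\sigma$ is Borel and monotone, hence a target.

For the second claim, fix a target $f$. Almost surely its labels agree with the monotone function ${\uparrow}\{X_t:Y_t=1\}$. This function extends some $S_j$, where $j$ may depend on the path. Expert $(j,F)$ then errs only in fresh rounds with $X_t\in\Delta(S_j)\cap(F\triangle f)$. Almost surely, Lemma 20 holds for all the countably many sets $\Delta(S_j)$ at once. So the infimum of the experts' losses is zero. ∎

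This proves Theorem 9 and the sufficiency in Theorems 6 and 8.

### 5.3 Necessity of the Three Conditions

**Lemma 22.** If there is a dense chain or a harp, the class is not optimistically learnable.

*Proof.* We generate data in phases. Phase $k$ takes a chain of $2^k-1$ points and performs a binary search of length $k$ with fair-coin labels. It presents the median, and continues in the lower half after a label 1 and in the upper half after a label 0.

Given a harp, the phases use pairwise incomparable chains. Given a dense chain, each phase uses points of that chain lying above all earlier negatives and below all earlier positives. In both cases the labels agree with the Borel monotone function ${\uparrow}\{X_t:Y_t=1\}$. By averaging, any given rule is inconsistent for some outcome of the coins. Regard that outcome as a deterministic process.

Its first $k$ phases have at most $(k+1)!$ monotone labelings, so its first $n$ points have $2^{O(\sqrt n\log n)}$. A rule that knows the sequence can, in rounds $2^{j-1}<t\le2^j$, run the halving algorithm on the monotone labelings of the first $2^j$ points. It makes $o(n)$ mistakes, so the process is learnable. ∎

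From now on we may assume that there is no dense chain and no harp, so Lemma 19(d) applies.

**Lemma 23.** If there are uncountably many infinite $\equiv$-classes, the class is not optimistically learnable in the prefix model.

*Proof.* Some layer $A$ contains uncountably many infinite classes. Apply Silver's theorem to the Borel set of injective sequences of mutually equivalent points of $A$, where two sequences are equivalent if they lie in the same class. We obtain a Borel injection $\psi:\{0,1\}^{\mathbb N}\times\mathbb N\to A$. The points $\psi(a,i)$ and $\psi(a',i')$ are equivalent if $a=a'$ and incomparable otherwise.

Let $y$ be a binary sequence taking both values infinitely often, and let $\lambda$ be the fair-coin measure. A coin toss selects one of two runs.

- The main run is $X_t=\psi(a_t,t)$, with the $a_t$ drawn independently from $\lambda$.
- The test run draws $a\sim\lambda$ and a fair bit $c$, and lists the points $\psi(a,i)$ with $y_i=c$.

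The function equal to $y_i$ at every $\psi(a,i)$, and zero elsewhere, is a target. For random $y$, its labels on the main run are fair coins independent of the instances. By averaging, every rule is inconsistent for some such $y$.

Now fix $y$ and let $g$ be any target. Almost surely $g$ is constant along the test run. So there are Borel sets $G_0,G_1$ with $g(\psi(a,i))=\mathbb I[a\in G_{y_i}]$ for almost every $a$ and all $i$.

For clopen sets $F_0,F_1$, take the expert that predicts $\mathbb I[a\in F_{y_t}]$ on $X_t=\psi(a,i)$. A constant expert is perfect on the test run. On the main run, the loss is at most $\lambda(F_0\triangle G_0)+\lambda(F_1\triangle G_1)$, whose infimum is zero. By Lemma 10 the process is learnable. ∎

**Lemma 24.** If $\equiv$ is not smooth, the class of Borel monotone functions is not optimistically learnable in the strict model.

*Proof.* Smoothness is preserved under countable unions of invariant Borel sets, so $\equiv$ is not smooth on some layer $A$. The Glimm–Effros dichotomy gives an embedding $\psi$ of $E_0$ into $A$. Compose a given rule with $\psi$ and apply Lemma 16, obtaining $\mu$, $S$, $y$ and $(X_t)$.

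The $E_0$-saturation $S^*$ of $S$ is Borel and $\lambda$-null. On $A$, the relations $\preceq$ and $\equiv$ coincide. By Lemma 19(a), some Borel monotone $f$ satisfies $f\circ\psi=\mathbb I_{S^*}$. Under the process $(\psi(X_t))$ its labels are almost surely $y_t$, so the rule is inconsistent.

For any Borel monotone $g$, the function $g\circ\psi$ is $E_0$-invariant. It equals a constant $c_1$ almost everywhere under $\mu$. By Kolmogorov's zero–one law, it equals a constant $c_0$ almost everywhere under $\lambda$. Its labels are therefore almost surely $c_{y_t}$, and the process is learnable with four experts. ∎

This completes the proofs of Theorems 6 and 8.

## 6 Agnostic Case

In the agnostic case the labels are arbitrary, and a rule must have sublinear regret against every target. Hanneke and Wang (2024, Section 6) convert any rule $\mathcal A$, without reference to the process, into an agnostic rule. With randomized predictions, its regret is almost surely sublinear against every label sequence on which $\mathcal A$ makes $o(n)$ mistakes.

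Conversely, agnostic consistency implies consistency in the realizable case. Lemma 11 and all our lower bounds allow randomized rules. Hence Theorems 4, 6, 8 and 9 and Corollary 7 also hold in the agnostic case.

## References

U. Abraham and R. Bonnet. Hausdorff's theorem for posets that satisfy the finite antichain property. *Fundamenta Mathematicae*, 1999.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.

M. Blanchard. Universal online learning: an optimistically universal learning rule. *COLT*, 2022.

M. Blanchard, S. Hanneke and P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241, 2023.

M. Blanchard and S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

M. Blanchard, A. Shetty and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

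O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

R. Dudley, S. Kulkarni, T. Richardson and O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Transactions on Information Theory*, 1994.

S. Hanneke. Learning whenever learning is possible: universal learning under general stochastic processes. *JMLR*, 2021.

S. Hanneke and H. Wang. A theory of optimistically universal online learnability for general concept classes. *NeurIPS*, 2024. arXiv:2501.08551.

S. Hanneke and H. Wang. Universal multiclass transductive online learning. *ICML*, 2026. arXiv:2605.30479.

L. Harrington, A. Kechris and A. Louveau. A Glimm–Effros dichotomy for Borel equivalence relations. *Journal of the AMS*, 1990.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

A. Kechris, S. Solecki and S. Todorcevic. Borel chromatic numbers. *Advances in Mathematics*, 1999.

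T. Lechner and S. Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. *COLT*, 2024.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

A. Montalbán and A. Nies. Borel structures: a brief survey. In *Effective Mathematics of the Uncountable*, 2013.

E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press, 1941.

J. Silver. Counting the number of equivalence classes of Borel and coanalytic equivalence relations. *Annals of Mathematical Logic*, 1980.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

## A Omitted Proofs

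### A.1 Proof of Lemma 11

Draw $\sigma$ uniformly and independently of everything else. Condition on $\mathbb X$ and on the rule's own randomness. Let $v_t=(u_k(X_t))_{k\ge1}$, a finitely supported vector over $\mathbb F_2$. Call round $t$ *new* if $v_t$ is not in the span of $v_1,\dots,v_{t-1}$.

The number $R_n$ of new rounds up to time $n$ is the rank of $v_1,\dots,v_n$. If $X_t\in A_k$, then $v_t$ is the $k$th unit vector. So $R_n$ is at least the number of sets $A_k$ visited.

In a new round, the label is a fair coin given all earlier labels. The mistake indicators in new rounds are therefore independent fair coins. If $R_n\to\infty$, the rule almost surely makes at least $(1/2-o(1))R_n$ mistakes. By Fubini's theorem it almost surely makes $o(n)$ mistakes. Hence $R_n=o(n)$ almost surely. ∎

### A.2 Proof of Lemma 12

Take independent indeterminates $\xi_r$ for $r\in\mathbb R$. Order the field they generate so that each $\xi_r$ exceeds every element of $\mathbb Q(\xi_s:s<r)$. Let $R$ be its real closure, and let $F=R[\sqrt{-1}]$. This field is algebraically closed, has characteristic zero, and has transcendence degree continuum. By Steinitz's theorem it is isomorphic to $\mathbb C$, so it suffices to topologize $F$.

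Let $F_n$ be the algebraic closure in $F$ of $\mathbb Q(\xi_1,\dots,\xi_n)$, a countable field. For $\mathbf r=(r_1<\dots<r_n)$, the substitution $\xi_i\mapsto\xi_{r_i}$ is an embedding of ordered fields. It extends uniquely to the real closure, and then to an embedding $\iota_{\mathbf r}:F_n\to F$ that fixes $\sqrt{-1}$.

Every element of $F$ has a unique expression $\iota_{\mathbf r}(c)$, where $n\ge0$ and $c\in F_n$ is not algebraic over any proper subset of $\{\xi_1,\dots,\xi_n\}$. The codes $(\mathbf r,c)$ identify $F$ with a countable disjoint union of open subsets of Euclidean spaces. This is a Polish space, and $T=\{\xi_r:r\in\mathbb R\}$ is one of its pieces.

Consider two codes $(\mathbf r,c)$ and $(\mathbf r',c')$. Let $\mathbf s$ list the union of $\mathbf r$ and $\mathbf r'$ in increasing order, and let $\mathbf e,\mathbf e'$ be their tuples of positions in $\mathbf s$. Uniqueness of the extensions gives $\iota_{\mathbf r}=\iota_{\mathbf s}\iota_{\mathbf e}$ and $\iota_{\mathbf r'}=\iota_{\mathbf s}\iota_{\mathbf e'}$. So the sum of the two elements is $\iota_{\mathbf s}(\iota_{\mathbf e}c+\iota_{\mathbf e'}c')$.

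The code of this sum consists of a subtuple of $\mathbf s$ and an element $c''$. The positions of the subtuple and the element $c''$ depend only on $(\mathbf e,c,\mathbf e',c')$, which takes countably many values, each on a Borel set. Thus addition is Borel. The same argument applies to multiplication. ∎

### A.3 Proof of Lemma 16

Write $\{0,1\}^{\mathbb N}=\prod_{k\ge1}B_k$ with $B_k=\{0,1\}^{3k}$. Draw the following independently and uniformly:

- codewords $w_k(i)\in B_k$, for $1\le i\le2^k$;
- indices $I_{t,k}\in\{1,\dots,2^k\}$;
- blocks $U_{t,k}\in B_k$;
- bits $y_t$.

Let the $k$th block of $X_t$ be $U_{t,k}$ if $y_t=0$ and $k\ge t$, and let it be $w_k(I_{t,k})$ otherwise.

Fix $w$ and $y$. The points $X_t$ are then independent. Let $\mu$ be the product of the laws of the $w_k(I_{1,k})$, and let $S=\prod_k\operatorname{range}(w_k)$. Then $\mu(S)=1$, and $\lambda(S)\le2^{-2k}$ for every $k$. This gives item 1. Item 2 is Kolmogorov's zero–one law. Item 3 holds because, when $y_t=0$, all but finitely many blocks of $X_t$ are independent and uniform.

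The map $w_k$ fails to be injective with probability at most $2^{-k}$. By Borel–Cantelli, for almost every $w$ these maps are eventually injective, and then $\mu$ is nonatomic.

Now let $w$ and $y$ be random. Let $G_t$ be the event that $I_{t,k}\ne I_{s,k}$ whenever $s<t\le k$. A union bound gives $\Pr(G_t)\ge1-t2^{1-t}$.

Condition on all indices, and suppose $G_t$ holds. For $k\ge t$, neither $w_k(I_{t,k})$ nor $U_{t,k}$ is used in $X_{<t}$ or in the first $t-1$ blocks of $X_t$. For either value of $y_t$, the remaining blocks of $X_t$ are thus uniform and independent of these data and of $y_{<t}$. Hence $y_t$ is conditionally independent of $(X_{\le t},y_{<t})$.

The rule therefore errs in round $t$ with probability at least $\Pr(G_t)/2$, which tends to $1/2$. The averaging argument gives a pair $(w,y)$ for which $\mu$ is nonatomic and item 4 holds. ∎

### A.4 Proof of Lemma 18

Call an arbitrary set $U\subseteq\mathcal X$ *tame* if there is a countable family of countable samples such that:

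- every monotone function on $\mathcal X$ extends one of them, and
- $U\cap\Delta(S)$ has finite height for each sample $S$ in the family.

We must show that $\mathcal X$ is tame. Sets of finite height are tame, and so are subsets of tame sets. A union of two tame sets is tame: merge one sample from each family in all possible ways.

**Two ranks.** For $n\ge0$ let $Q_n=\{i2^{-n}:0<i<2^n\}$. Let $\mathcal T(U)$ be the tree of strictly increasing maps $Q_n\to U$, over all $n$, ordered by extension. For $k\ge1$, let $\mathcal T_k(U)$ be the tree of finite, possibly empty, sequences $(C_k,C_{k+1},\dots,C_l)$ of pairwise incomparable chains in $U$ with $|C_i|=i$.

An infinite branch would give a dense chain or, after shortening the chains, a harp. So these trees are well founded. For $U=\mathcal X$ they are Borel, and Kunen–Martin shows that their ranks are countable. The same then holds for every $U$. Put
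$$\alpha(U)=\operatorname{rank}\mathcal T(U),\qquad\beta(U)=\min_k\operatorname{rank}\mathcal T_k(U).$$
Both are monotone in $U$. Write $U_{\prec x}$ and $U_{\succ x}$ for the parts of $U$ strictly below and strictly above $x$. Write $C^\perp$ for the set of points incomparable with $C$. We use three properties.

**(R1)** Every set has a countable subset with the same $\alpha$ and $\beta$. Indeed, by induction on rank, a tree of countable rank has a countable subtree of the same rank. Collect the points that occur in such subtrees of $\mathcal T(U)$ and of all the $\mathcal T_k(U)$.

**(R2)** For $x\in U$, we have $\min\{\alpha(U_{\prec x}),\alpha(U_{\succ x})\}<\alpha(U)$. Indeed, take nodes of equal depth in $\mathcal T(U_{\prec x})$ and $\mathcal T(U_{\succ x})$, and place $x$ between them. This gives a non-root node of $\mathcal T(U)$. By induction, its rank is at least the smaller of their ranks.

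**(R3)** For every $U$ there is $k$ such that $\beta(U\cap C^\perp)<\beta(U)$ for all chains $C\subseteq U$ of size $k$. Indeed, take $k$ attaining the minimum in $\beta(U)$. The subtree of $\mathcal T_k(U)$ at the node $(C)$ is a copy of $\mathcal T_{k+1}(U\cap C^\perp)$.

**A minimal counterexample.** Suppose $\mathcal X$ is not tame. Choose a non-tame set $U$ for which $(\alpha,\beta)=(\alpha(U),\beta(U))$ is lexicographically least. Every non-tame subset of $U$ has these same two ranks.

By (R2), $U$ is the union of $\{x\in U:\alpha(U_{\prec x})<\alpha\}$ and $\{x\in U:\alpha(U_{\succ x})<\alpha\}$. One of these sets is not tame, and we replace $U$ by it. Reversing the order and exchanging the labels if necessary, we may assume that
$$\alpha(U_{\prec x})<\alpha\quad\text{for all }x\in U.\tag{1}$$
Then $U_{\prec x}$ is tame. Adding the class of $x$, which has height one, shows that $U\cap{\downarrow}\{x\}$ is tame.

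Take $k$ from (R3) for this $U$. Let $U'$ be the set of least elements of chains of size $k$ in $U$. The set $U\setminus U'$ has height less than $k$, so $U'$ is not tame. For $c\in U'$, put
$$V_c=U\setminus U_{\succ c}.$$
This set is downward closed in $U$. If $C\subseteq U$ is a chain of size $k$ with least element $c$, then
$$V_c\subseteq(U\cap C^\perp)\cup(U\cap{\downarrow}\{\max C\}).$$
Both sets on the right are tame, so $V_c$ is tame.

**A countable dominating set.** By (R1), choose $\{c_1,c_2,\dots\}\subseteq U'$ with $\alpha$-rank equal to $\alpha$. By (1), no point of $U$ is strictly above all the $c_i$. Thus the sets $W_n=V_{c_1}\cup\dots\cup V_{c_n}$ increase to $U$. Each is tame and downward closed in $U$.

The set $U'\setminus W_n$ is not tame. By (R1), it has a countable subset $D_n$ with $\beta(D_n)=\beta$. Put $D=\bigcup_nD_n$. We claim that $U'\subseteq{\downarrow}D$.

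Let $c\in U'$ be the least element of a chain $C\subseteq U$ of size $k$, and choose $n$ with $C\subseteq W_n$. By (R3), $D_n\not\subseteq C^\perp$, so some $d\in D_n$ is comparable with some $c'\in C$. We cannot have $d\preceq c'$, since $W_n$ is downward closed and $d\notin W_n$. Hence $c\preceq c'\preceq d$, which proves the claim.

**Conclusion.** Consider the following countably many samples:

- the sample $(\emptyset,D)$;
- the samples $(P\cup\{d\},N)$, where $d\in D$ and $(P,N)$ ranges over a fixed family witnessing that $V_d$ is tame.

A monotone function either vanishes on $D$ or equals 1 at some $d\in D$, so it extends one of these samples. Within $U$, the first sample leaves unforced only points of $U\setminus U'$. A sample of the second kind leaves unforced only points of $V_d\cap\Delta(P,N)$. All these sets have finite height. So $U$ is tame, a contradiction. ∎

### A.5 Proof of Lemma 19

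**(a)** The set ${\downarrow}N$ is analytic and disjoint from $B_0=P$. Suppose $B_i$ is analytic and disjoint from ${\downarrow}N$. Then so is ${\uparrow}B_i$. By separation, ${\uparrow}B_i$ lies in a Borel set $B_{i+1}$ disjoint from ${\downarrow}N$. The Borel set $\bigcup_{i\ge1}B_i$ is upward closed, contains $P$, and misses $N$.

**(b)** Apply (a) with $N=A$ and $P=\{x:\exists a\in A,\ a\prec x\}$, and let $U$ be the resulting set. The hypothesis holds because $A$ has height at most one. A point above a point of $A'$ is either equivalent to it or lies in $P$. So $U\cup A'$ is upward closed.

**(c)** Let $B$ be invariant and Borel, of height $m\ge2$. Let $P$ be the set of greatest elements of chains of size $m$ in $B$. Let $N$ be the set of points of $B$ strictly below another point of $B$. Both sets are analytic, and ${\uparrow}P\cap N=\emptyset$ because $B$ has no longer chain. Take $h$ from (a). Then $B\cap\{h=1\}$ is a layer, and $B\cap\{h=0\}$ is an invariant Borel set of height less than $m$. Induction finishes the proof.

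**(d)** Given $x$, the monotone function ${\uparrow}\{x\}$ extends some $S_j=(P_j,N_j)$ from Lemma 18. Then $x\notin{\downarrow}N_j$. So either $x\in\Delta(S_j)$, or $p\preceq x$ for some $p\in P_j$. In the second case $x\equiv p$, since $P_j\subseteq{\uparrow}\{x\}$. Thus $\mathcal X$ is covered by the sets $\Delta(S_j)$ and countably many $\equiv$-classes. Each class is a layer, and (c) applies to each $\Delta(S_j)$. ∎

### A.6 Proof of Lemma 20

**The family $\mathcal F$.** The relation $\equiv$ is smooth in both cases. In the strict model this is assumed. In the prefix model, fix a Borel injection of $\mathcal X$ into $[0,1]$. Send each finite class to the least of its images, and send each of the countably many infinite classes to the image of a chosen member. This map is Borel by Lusin–Novikov. In either case, let $\phi$ witness smoothness.

In the prefix model, let $\mathcal G$ be the Borel $\sigma$-algebra. In the strict model, let $\mathcal G$ be the $\sigma$-algebra generated by $\phi$. The latter contains every invariant Borel set $G$, because $\phi(G)$ and $\phi(\mathcal X\setminus G)$ are disjoint analytic sets. In both cases, then, $\mathcal G$ contains every target. Let $\mathcal F$ be a countable algebra generating $\mathcal G$.

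Fix a process satisfying Condition 1, and put $d(G)=\mathbb E\,\hat d(G)$. This set function is monotone and finitely subadditive.

**Continuity on invariant sets.** Let $G_m\downarrow\emptyset$ be invariant Borel subsets of a layer $A$. We claim that $d(G_m)\to0$. Otherwise there is $\delta>0$ with $\Pr(\hat d(G_m)>\delta)>\delta$ for all $m$. Starting from $m_1=1$, make three choices at each step $i$.

1. Choose $n_i$ so that, with probability greater than $\delta$, for some $n\in[i,n_i]$ more than $\delta n$ fresh rounds $t\le n$ have $X_t\in G_{m_i}$.
2. Choose $m_{i+1}>m_i$ so that $X_{\le n_i}$ meets $G_{m_{i+1}}$ with probability less than $\delta/4$.
3. Partition $G_{m_i}\setminus G_{m_{i+1}}$ into finitely many invariant cells, using $\phi$-preimages of intervals. Make the intervals so short that, with probability greater than $1-\delta/4$, no cell contains two inequivalent points of $X_{\le n_i}$.

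The cells from all steps are disjoint invariant Borel subsets of $A$. For every $i$, with probability greater than $\delta/2$, there is an $n\ge i$ such that $X_{\le n}$ meets more than $\delta n$ cells. This contradicts Condition 1 and proves the claim.

**Continuity on all Borel sets in the prefix model.** Let $J_1,J_2,\dots$ be the infinite classes, and let $J$ be their union. For arbitrary Borel sets $G_m\downarrow\emptyset$ in a layer $A$, put
$$G'_m=[G_m\setminus J]\ \cup\ \Big(A\cap\bigcup_{i>m}J_i\Big),$$
where the square brackets denote saturation under $\equiv$. These are invariant subsets of $A$, and they are Borel by Lusin–Novikov. They decrease to $\emptyset$, since a finite class eventually misses $G_m$. Each class accounts for at most one fresh round, so $d(G_m)\le d(G'_m)\to0$.

**Approximation.** By Lemma 19(c), $B$ is a finite union of layers. In both models, therefore, $d(B\cap G_m)\to0$ whenever $G_m\downarrow\emptyset$ in $\mathcal G$. It follows that the sets $G\in\mathcal G$ with
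$$\inf_{F\in\mathcal F}d\big(B\cap(F\triangle G)\big)=0$$
form a monotone class containing $\mathcal F$. By the monotone class theorem, this class is all of $\mathcal G$. Taking $G=f$ gives $\mathbb E\inf_{F\in\mathcal F}\hat d(B\cap(F\triangle f))=0$, which proves the lemma. ∎
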